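# Orientation inequalities for the Tree of Hubs Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a family of valid inequalities for the three-index formulation of the Tree of Hubs Location Problem with $n$ nodes and $p$ hubs. The inequalities use $O(n^3)$ auxiliary variables and are separated exactly in $O(n)$ time per origin and arc. On every instance they imply the mixed-cut inequalities of Contreras, Fernández and Marín, and their bound is at least that of the four-index path formulation. On planar Euclidean instances with evenly spread population and gravity-type demand, their integrality gap is bounded independently of $n$, $p$ and the discount factor. On the same class, for any fixed positive discount factor, the path formulation has worst-case gap $\Theta(\log p)$, even after adding every valid inequality that involves the flows of only one origin. For metric costs, no relaxation can improve on the earlier bounds by a factor of larger order.

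*Keywords:* Hub location; Spanning trees; Valid inequalities; Integrality gap

## 1. Introduction

Transportation and telecommunication systems often concentrate their traffic at a few hubs, between which it travels at a reduced unit cost. When links between hubs are expensive, it is natural to build as few as possible. This leads to the Tree of Hubs Location Problem (THLP), in which one selects $p$ hubs, joins them by a tree and allocates every other node to one hub, at minimum routing cost.

Contreras et al. (2010) formulated the THLP with three-index flow variables. Their main result is a family of valid inequalities that extends the mixed-cut inequalities of Ortega and Wolsey (2003). They separate it exactly through a sequence of knapsack-type problems. Contreras et al. (2017) passed from one hub to sets of hubs in the setting of cycle backbones, and Blanco and Marín (2018) adapted the inequalities to node upgrading. The strongest relaxation of the THLP known to us is that of the four-index path formulation of Contreras et al. (2009), which also underlies the Benders algorithm of de Sá et al. (2013). For the related Optimum Communication Spanning Tree Problem, see Luna-Mota (2016) and Agarwal and Venkateshan (2019).

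In these relaxations of the THLP, each origin chooses its routes in the fractional backbone independently of the other origins. In a tree, however, the routes of different origins determine one another. We express this fact by *orientation inequalities* and prove the following.

1. For arbitrary costs and demands, they imply the mixed-cut inequalities for all sets of hubs, and they dominate the path formulation (Proposition 2). They are separated by inspection, and their projection onto the original variables is separated in polynomial time (Propositions 4 and 5).
2. They have constant integrality gap on the planar gravity instances of Section 2, for any fixed bound on the unevenness of the data (Theorem 1).
3. For any fixed positive discount factor, there are such instances on which their bound is $\Omega(\log p)$ times the bound from *all* valid inequalities involving one origin, and hence $\Omega(\log p)$ times the path bound. This order is the largest possible for metric costs (Theorem 2).

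The auxiliary variables adapt those of Martin (1991) for spanning trees, which were used for communication trees by Luna-Mota (2016) and for tree location by Pozo et al. (2022). Reading a path off two rooted orientations is an idea found in Braga's (2017) model for tree spanners. Our contribution is the resulting family for aggregated flows with variable hubs and, above all, the analysis of its strength. Other tools are credited where they are used.

Section 2 describes the problem and Section 3 the formulations. Section 4 presents the inequalities and their separation. Section 5 studies the bounds, and Section 6 concludes.

## 2. Description of the problem

Let $N=\{1,\dots,n\}$. The data are demands $W_{ij}\ge0$, unit costs $c_{ij}\ge0$ with $c_{ii}=0$, a discount factor $\alpha\in[0,1]$, and an integer $3\le p\le n-1$. Put $O_i=\sum_jW_{ij}$ and $D_i=\sum_jW_{ji}$. As in Contreras et al. (2010), the pairs with $W_{ij}+W_{ji}>0$ are assumed to form a connected graph.

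A solution consists of a set $H$ of $p$ hubs, a tree $T$ on $H$ (the *small tree*), and an allocation $h:N\to H$ with $h(k)=k$ for $k\in H$. Adding the allocation links to $T$ gives the *large tree*. If $d_T$ denotes path cost in $T$, the solution costs

$$\sum_{i,j}W_{ij}\big(c_{i,h(i)}+\alpha\,d_T(h(i),h(j))+c_{h(j),j}\big).$$

The optimal value is $v^*$. The *integrality gap* of a lower bound $v$ is $v^*/v$.

Sections 3 and 4 make no further assumptions. In Section 5 we consider metric costs, and in particular the following class. Given $\kappa\ge1$, an instance is a *planar $\kappa$-gravity instance* if, in a suitable unit of length:

- the nodes are distinct points of $[0,L)^2$, for an integer $L\ge3$, and $c_{ij}$ is their Euclidean distance;
- the nodes have populations $w_i>0$, and each of the $L^2$ half-open unit cells has total population in $[1,\kappa]$;
- for some non-increasing function $\beta\ge0$ that is constant on $[0,4]$,
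$$w_iw_j\,\beta(c_{ij})\le W_{ij}\le\kappa\, w_iw_j\,\beta(c_{ij})\qquad(i\ne j).$$

Beyond distance 4 the decay is arbitrary, so power laws, exponential laws and sharp cut-offs are all allowed. Square lattices satisfy the population condition with $\kappa=1$. By the Chernoff bound, $n\ge30L^2\log n$ independent uniform points with suitable equal populations satisfy it with $\kappa=3$, with probability tending to one.

Throughout, $s^+=\max\{s,0\}$, logarithms are natural unless indicated, and $C$ denotes a positive absolute constant that may change between occurrences.

## 3. Integer programming formulations

### 3.1. Known formulations

Let $z_{ik}$ indicate that $i$ is allocated to $k$, so that $z_{kk}$ indicates a hub. Let $y_{km}=y_{mk}$ indicate a link of the small tree. Let $x_{ikm}$ be the flow with origin $i$ on the inter-hub arc $(k,m)$, $k\ne m$. Formulation THP of Contreras et al. (2010) is

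$$\min\ \sum_{i,k}(c_{ik}O_i+c_{ki}D_i)z_{ik}+\alpha\sum_i\sum_{k\ne m}c_{km}x_{ikm}$$

subject to $x\ge0$, $y$ and $z$ binary, and

$$\sum_kz_{ik}=1\ \ \forall i,\qquad \sum_kz_{kk}=p,\qquad\sum_{k<m}y_{km}=p-1,\tag{1}$$

$$z_{km}+y_{km}\le z_{mm}\qquad\forall k\ne m,\tag{2}$$

$$x_{ikm}+x_{imk}\le O_iy_{km}\qquad\forall i,\ k<m,\tag{3}$$

$$\sum_{k\ne m}(x_{ikm}-x_{imk})=\sum_jW_{ij}(z_{jm}-z_{im})\qquad\forall i,m.\tag{4}$$

We write $X$ for its feasible set and $v_0$ for its linear programming (LP) bound.

Let $\delta^-(M)$ be the set of arcs entering $M\subseteq N$. For $i\in N$, $J\subseteq N$ and $F\subseteq\delta^-(M)$, the *mixed-cut inequality* is

$$\sum_{(k,m)\in\delta^-(M)\setminus F}x_{ikm}+\Big(\sum_{j\in J}W_{ij}\Big)\sum_{(k,m)\in F}y_{km}\ \ge\ \sum_{j\in J}W_{ij}\sum_{m\in M}(z_{jm}-z_{im}).\tag{5}$$

Proposition 4 of Contreras et al. (2010) is contained in the case $M=\{m\}$, $m\in J$. Let $v_M$ be the LP bound after adding all of (5).

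The path formulation has variables $f_{ijkm}\ge0$ and constraints (1), (2) and

$$f_{ijkm}+f_{ijmk}\le y_{km},\qquad\sum_{k\ne m}(f_{ijkm}-f_{ijmk})=z_{jm}-z_{im}.\tag{6}$$

Its objective is that of THP with $x_{ikm}=\sum_jW_{ij}f_{ijkm}$. Its LP bound is denoted by $v_P$.

### 3.2. Orientation variables

Deleting a link $\{k,m\}$ of the small tree splits the large tree into two sides. Set $u_{ikm}=1$ if this link is present and $i$ lies on the side of $k$, and set $u_{ikm}=0$ otherwise. Then

$$u_{ikm}+u_{imk}=y_{km},\qquad u_{ikm}\ge0\qquad\forall i,\ k\ne m,\tag{7}$$

$$\sum_{k\ne m}u_{ikm}=z_{mm}-z_{im}\qquad\forall i,m.\tag{8}$$

Indeed, for fixed $i$ these variables direct the small tree away from $h(i)$. Every hub other than $h(i)$ then has one entering arc, and all other nodes have none.

## 4. Valid inequalities

### 4.1. New valid inequalities

**Proposition 1.** *For $i\in N$, $k\ne m$ and $J\subseteq N$, the orientation inequality*

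$$x_{ikm}\ \ge\ \sum_{j\in J}W_{ij}(u_{ikm}-u_{jkm})\tag{9}$$

*holds at every point of $X$, with $u$ defined as in Section 3.2.*

**Proof.** If $u_{ikm}=0$, the right-hand side is not positive. If $u_{ikm}=1$, add equations (4) over the hubs on the side of $m$. This gives

$$x_{ikm}-x_{imk}=\sum_{j\in N}W_{ij}(1-u_{jkm}).$$

Since $x_{imk}$ and all terms on the right are non-negative, (9) follows. □

Let THO be formulation THP together with (7)–(9), and let $v_O$ be its LP bound. By Proposition 1, $v_O\le v^*$. Maximizing over $J$ shows that (9) is equivalent to

$$x_{ikm}\ \ge\ \sum_{j\in N}W_{ij}(u_{ikm}-u_{jkm})^+.\tag{10}$$

### 4.2. Implied inequalities

**Proposition 2.** *The linear relaxation of THO implies every inequality (5). Moreover, $v_0\le v_M\le v_P\le v_O$.*

**Proof.** Given a point of the relaxation, put $f_{ijkm}=(u_{ikm}-u_{jkm})^+$. By (7), $u_{imk}-u_{jmk}=-(u_{ikm}-u_{jkm})$. Hence

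$$f_{ijkm}+f_{ijmk}=|u_{ikm}-u_{jkm}|\le y_{km},\qquad f_{ijkm}-f_{ijmk}=u_{ikm}-u_{jkm}.$$

Summing the second relation over $k$ and using (8) gives (6). By (10), $x_{ikm}\ge\sum_jW_{ij}f_{ijkm}$, so $v_P\le v_O$.

Now let $f\ge0$ be any solution of (6), and let $x_{ikm}\ge\sum_jW_{ij}f_{ijkm}$. Summing the equations of (6) over $M$ gives

$$\sum_{(k,m)\in\delta^-(M)}f_{ijkm}\ge\sum_{m\in M}(z_{jm}-z_{im}).$$

Multiply by $W_{ij}$ and sum over $j\in J$. Using $f_{ijkm}\le y_{km}$ on $F$, and the bound by $x$ on the other arcs, we obtain (5). Finally, $x_{ikm}=\sum_jW_{ij}f_{ijkm}$ also satisfies (3) and (4), so $v_M\le v_P$. The inequality $v_0\le v_M$ is immediate. □

No stronger lower bound on the flows can be written with the variables of one link, even by combining origins.

**Proposition 3.** *Fix $k\ne m$. Consider a valid "$\ge$" inequality for THO that involves only $y_{km}$ and the variables $u_{ikm},u_{imk},x_{ikm},x_{imk}$, $i\in N$, with non-negative coefficients on $x$. It is implied by the linear relaxation of THO.*

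**Proof.** Take a point of the relaxation. By (7) and (8),

$$0=u_{mkm}\le u_{ikm}\le u_{kkm}=y_{km}\le1.$$

Draw $t$ uniformly from $(0,1)$. If $t<y_{km}$, the set $S=\{i:u_{ikm}>t\}$ contains $k$ but not $m$. In that case choose any $p$ hubs including $k$ and $m$, and link $k$ to $m$. Attach the other nodes of $S$ to $k$ and the remaining nodes to $m$, by a link or an allocation as appropriate. If $t\ge y_{km}$, take a solution whose small tree is a star centred at a third node. In both cases route the demands along the tree.

The expectation of this random solution has the given values of $y_{km}$, $u_{ikm}$ and $u_{imk}$. Its flows on $(k,m)$ and $(m,k)$ equal the right-hand sides of (10), so they do not exceed the given flows. The inequality holds at the expectation, and therefore at the given point. □

### 4.3. Separation problem

**Proposition 4.** *Given $(\bar x,\bar u)$, an origin $i$ and an arc $(k,m)$, the violation of (9) is maximized by $J=\{j:\bar u_{jkm}<\bar u_{ikm}\}$. Exact separation thus takes $O(n)$ operations per origin and arc.*

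**Proof.** This set includes every positive term of the sum and no negative term. □

The auxiliary variables can also be eliminated, as Rardin and Wolsey (1993) did for multicommodity flows. Call $(\pi,\lambda,t)$ *admissible* if $\pi_{im}\in\mathbb R$, $\lambda_{ikm}\ge0$ and $0\le t_{ijkm}\le W_{ij}\lambda_{ikm}$. Put $\tau_{ikm}=\sum_j(t_{ijkm}-t_{jikm})$.

**Proposition 5.** *A point $(x,y,z)$ of the linear relaxation of THP extends to a solution of (7)–(9) if and only if*

$$\sum_i\sum_{k\ne m}\lambda_{ikm}x_{ikm}+\sum_{k<m}y_{km}\sum_i\max\{\pi_{im}-\tau_{ikm},\ \pi_{ik}-\tau_{imk}\}\ \ge\ \sum_{i,m}\pi_{im}(z_{mm}-z_{im})\tag{11}$$

*for all admissible $(\pi,\lambda,t)$. These inequalities are valid for $X$, yield the bound $v_O$, and can be separated exactly in polynomial time.*

**Proof.** Combine (8) with multipliers $\pi_{im}$ and (9) with multipliers $\mu_{ikmJ}\ge0$. Put $\lambda_{ikm}=\sum_J\mu_{ikmJ}$ and $t_{ijkm}=W_{ij}\sum_{J\ni j}\mu_{ikmJ}$. Since a cube is the convex hull of its vertices, exactly the admissible triples arise. The combination reads

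$$\sum\lambda_{ikm}x_{ikm}+\sum(\pi_{im}-\tau_{ikm})u_{ikm}\ge\sum\pi_{im}(z_{mm}-z_{im}).$$

By Farkas' lemma, (8)–(9) has a solution in the polytope (7) if and only if every such combination has one. Maximizing the left-hand side over (7) gives (11). Validity follows from Proposition 1.

The slack of (11) is convex, piecewise linear and positively homogeneous in $(\pi,\lambda,t)$. It suffices to minimize it over the admissible triples with $|\pi_{im}|\le1$ and $\lambda_{ikm}\le1$. This is a linear program with $O(n^4)$ variables and constraints. □

## 5. Strength of the bounds

From now on the costs are metric. For a fractional $z$, write $a_i=\sum_kc_{ik}z_{ik}$, so that the first term of the objective is $\sum_i(O_i+D_i)a_i$. For nodes in $[0,L)^2$, define

$$\theta(r)=r\log(2+L/r),\qquad\theta(0)=0,\qquad\Phi=\sum_{i,j}W_{ij}\theta(c_{ij}).$$

The function $\theta$ is increasing and concave. We compare both $v_O$ and $v^*$ with $\alpha\Phi$.

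### 5.1. A lower bound for the new relaxation

A *chain* is a finite real combination of oriented segments $[s,t]$ in the plane, where $[t,s]=-[s,t]$. Its norm $\|A\|$ is the sum of the lengths of its segments times the absolute values of their coefficients. Line integrals extend linearly to chains, and

$$\Big|\int_AP\,d\xi_1+Q\,d\xi_2\Big|\le\|A\|\,\sup\sqrt{P^2+Q^2}.$$

A chain *joins $s$ to $t$* if $\int_Ad\varphi=\varphi(t)-\varphi(s)$ for every smooth $\varphi$. Taking $\varphi$ linear shows that then $\|A\|\ge|s-t|$.

The next estimate is a fractional analogue of the stretch bound of Alon et al. (1995) for grids. Closely related bounds are known for the $L_1$-distortion of transportation cost on grids (Naor and Schechtman, 2007; Gartland and Ostrovskii, 2026), and we do not claim the phenomenon as new. We prove directly the averaged form that we need.

**Proposition 6.** *Let $\ell\ge3$ and $\Gamma=\{0,\dots,\ell-1\}^2$. Let $A_g$, $g\in\Gamma$, be chains such that $A_g-A_{g'}$ joins $g$ to $g'$ for all $g,g'$. Then the sum of $\|A_g-A_{g'}\|$ over the edges $\{g,g'\}$ of the grid is at least $\ell^2\log\ell/216$.*

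**Proof.** Let $e_1,e_2$ be the unit vectors. Put $B^s_g=A_g-A_{g+e_s}$ whenever this is defined, and $S_s=\sum_g\|B^s_g\|$. Define

$$\Lambda(\xi)=\tfrac12\log\frac{\ell^2+|\xi|^2}{1+|\xi|^2},\qquad\varphi(\xi)=\xi_1\Lambda(\xi),\qquad\psi(\xi)=\xi_2\Lambda(\xi).$$

We have $|\nabla\Lambda(\xi)|\le|\xi|/(1+|\xi|^2)$ and $0\le\Lambda(\xi)\le\log(1+\ell/|\xi|)$. Therefore

$$|\nabla\Lambda|\le\tfrac12,\qquad|\xi|\,|\nabla\Lambda(\xi)|\le1,\qquad|\psi|\le\ell.\tag{12}$$

Let $I_g=\int_{B^1_g}\Lambda(\xi-g)\,d\xi_1$. The chain $B^1_g$ joins $g$ to $g+e_1$, and $d\varphi=\Lambda\,d\xi_1+\xi_1\,d\Lambda$. Thus, by (12),

$$\tfrac12\log\ell\le\Lambda(e_1)=\varphi(e_1)-\varphi(0)\le I_g+\|B^1_g\|.\tag{13}$$

We now bound a weighted sum of the $I_g$. For $g\in\mathbb Z^2$ let

$$\chi(g)=\tfrac1\ell\big(\min\{g_1,g_2,\ell-1-g_1,\ell-1-g_2\}\big)^+,\qquad\Psi_g(\xi)=\chi(g)\psi(\xi-g).$$

The function $\chi$ takes values in $[0,1]$, vanishes outside $\{1,\dots,\ell-2\}^2$, and changes by at most $1/\ell$ between neighbours. Also

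$$\sum_g\chi(g)=\frac1\ell\sum_{t\ge1}\big((\ell-2t)^+\big)^2=\frac{(\ell-1)(\ell-2)}6\ge\frac{\ell^2}{27}.$$

Around each unit square, $B^1_g+B^2_{g+e_1}-B^1_{g+e_2}-B^2_g=0$. Integrate $\Psi_g\,d\xi_1$ over this chain, sum over $g$ and shift the indices to get

$$\sum_g\int_{B^1_g}(\Psi_{g-e_2}-\Psi_g)\,d\xi_1=\sum_g\int_{B^2_g}(\Psi_{g-e_1}-\Psi_g)\,d\xi_1.\tag{14}$$

With $\eta=\xi-g$,

$$\Psi_{g-e_s}(\xi)-\Psi_g(\xi)=\chi(g)\big(\psi(\eta+e_s)-\psi(\eta)\big)+\big(\chi(g-e_s)-\chi(g)\big)\psi(\eta+e_s).$$

The last term has absolute value at most 1. Since $\partial_1\psi=\xi_2\partial_1\Lambda$ and $\partial_2\psi=\Lambda+\xi_2\partial_2\Lambda$, (12) gives

$$|\psi(\eta+e_1)-\psi(\eta)|\le1,\qquad|\psi(\eta+e_2)-\psi(\eta)-\Lambda(\eta)|\le2.$$

So the right-hand side of (14) is at most $2S_2$, and its left-hand side is at least $\sum_g\chi(g)I_g-3S_1$. Multiplying (13) by $\chi(g)$ and summing, we obtain

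$$\frac{\ell^2\log\ell}{54}\le4S_1+2S_2\le4(S_1+S_2).\qquad□$$

**Proposition 7.** *Every planar $\kappa$-gravity instance satisfies $\alpha\Phi\le C\kappa^3v_O$.*

**Proof.** Take an optimal point of the relaxation of THO, and define

$$A_i=\sum_kz_{ik}[i,k]+\sum_{k<m}u_{ikm}[k,m],\qquad\rho_{ij}=\|A_i-A_j\|.$$

By (7) and (8), for every $\varphi$,

$$\sum_{k<m}(u_{ikm}-u_{jkm})\big(\varphi(m)-\varphi(k)\big)=\sum_m\varphi(m)(z_{jm}-z_{im}).$$

Adding the allocation terms and using (1) shows that $A_i-A_j$ joins $i$ to $j$. Hence

$$c_{ij}\le\rho_{ij}\le a_i+a_j+\sum_{k<m}c_{km}|u_{ikm}-u_{jkm}|.$$

By (10) and $\alpha\le1$,

$$\alpha\sum_{i,j}W_{ij}\rho_{ij}\le v_O.\tag{15}$$

Fix $R\in[4,2L]$ and let $S=\sum_{i,j:\,c_{ij}\le R}w_iw_j\rho_{ij}$. We claim that

$$\sum_{i,j:\,c_{ij}\le R}w_iw_j\theta(c_{ij})\le C\kappa^2S.\tag{16}$$

Put $b=\min\{\lfloor R/4\rfloor,\lfloor L/3\rfloor\}$ and $\ell=\lfloor L/b\rfloor$. Then $R/12\le b\le R/4$, $\ell\ge3$ and $\ell\ge L/(2b)$. Divide $[0,b\ell)^2$ into blocks of side $b$, indexed by $\Gamma=\{0,\dots,\ell-1\}^2$. Block $g$ has centre $o_g$, node set $N_g$ and population at least $b^2$.

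The distance between a node of $N_g$ and a node of $N_{g+2e_1}$ lies between $b$ and $\sqrt{10}\,b\le R$. There are $\ell(\ell-2)\ge\ell^2/3$ such pairs of blocks, so

$$S\ge b^5\ell^2/3.\tag{17}$$

Let $\hat A_g$ be the population-weighted average of $[o_g,i]+A_i$ over $i\in N_g$. Then $\hat A_g-\hat A_{g'}$ is an average of the chains $[o_g,i]+(A_i-A_j)+[j,o_{g'}]$. It therefore joins $o_g$ to $o_{g'}$, and

$$\|\hat A_g-\hat A_{g'}\|\le2b+b^{-4}\sum_{i\in N_g}\sum_{j\in N_{g'}}w_iw_j\rho_{ij}.$$

Nodes of adjacent blocks are within distance $R$, and there are fewer than $2\ell^2$ adjacent pairs of blocks. Proposition 6, translated and scaled by $b$, together with (17) gives

$$\frac{b\,\ell^2\log\ell}{216}\le4b\ell^2+\frac S{b^4}\le\frac{13S}{b^4}.$$

Since $2+L/R\le2+\ell/2\le\ell^2$, it follows that $L^2R^2\theta(R)\le CS$. On the other hand, the total population is at most $\kappa L^2$, and a disc of radius $R$ meets at most $(2R+2)^2$ cells. The left-hand side of (16) is thus at most $\kappa^2L^2(2R+2)^2\theta(R)$. This proves the claim.

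On the finite set of distances $c_{ij}$, the function $\beta$ is a non-negative combination of indicators of intervals $[0,R]$ with $4\le R\le2L$. Combining the corresponding inequalities (16), we get

$$\Phi\le\kappa\sum_{i\ne j}w_iw_j\beta(c_{ij})\theta(c_{ij})\le C\kappa^3\sum_{i\ne j}w_iw_j\beta(c_{ij})\rho_{ij}\le C\kappa^3\sum_{i,j}W_{ij}\rho_{ij}.$$

Now apply (15). □

### 5.2. A matching feasible solution

The following construction uses two standard devices: random partitions at the scale of the distance to a subset (Lee and Naor, 2005) and randomly shifted quadtrees (Arora, 1998). For a set $H$ of hubs, write $\Delta_i=\min_{k\in H}c_{ik}$.

**Proposition 8.** *Let the nodes be distinct points of $[0,L)^2$, with Euclidean costs. For every set $H$ of $p$ nodes,*

$$v^*\le4\sum_i(O_i+D_i)\Delta_i+C\alpha\Phi.$$

**Proof.** A uniformly shifted square grid of side $\sigma$ separates two points at distance $r$ with probability at most $\sqrt2\,r/\sigma$. We use this fact twice.

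*Allocation.* Draw $\gamma$ uniformly from $[0,1)$. Independently, for each integer $t$, draw a uniformly shifted grid of side $2^t$. For $i\notin H$ put $t_i=\lfloor\gamma+\log_2\Delta_i\rfloor$, so that $\Delta_i/2<2^{t_i}<2\Delta_i$. Let $h(i)$ be the hub nearest to the centre of the cell of side $2^{t_i}$ containing $i$, with ties broken by index. Hubs are allocated to themselves. The centre is within $\sqrt2\Delta_i$ of $i$, so

$$c_{i,h(i)}\le(1+2\sqrt2)\Delta_i\le4\Delta_i.$$

Let $r=c_{ij}$, and assume by symmetry that $\Delta_i\le\Delta_j$. Then $\Delta_j\le\Delta_i+r$, so

$$c_{h(i),h(j)}\le5r+8\Delta_i\le13\max\{r,\Delta_i\}.$$

If $\Delta_i>r$, then $h(i)\ne h(j)$ requires either $t_i\ne t_j$ or that the grid of side $2^{t_i}$ separates $i$ from $j$. This has probability at most

$$\log_2(1+r/\Delta_i)+2\sqrt2\,r/\Delta_i\le5r/\Delta_i.$$

In all cases, therefore,

$$\mathbb E\,c_{h(i),h(j)}\le65\,c_{ij}.\tag{18}$$

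*Small tree.* Independently of $h$, draw $\zeta$ uniformly from $[0,L)^2$. Recursively divide the square $[0,2L)^2-\zeta$ into four equal squares until all hubs are separated. Represent each square that contains hubs by its hub of smallest index. Link this representative to that of the parent square whenever the two differ. Every hub except the first acquires exactly one link to a hub of smaller index, so the result is a tree $T$ on $H$.

Put $\sigma_s=2^{-s}L$ for $s\ge0$. Suppose hubs $k$ and $m$ are first separated by squares of side $\sigma_s$. Each of them is joined to the representative of their common square by a path of length at most $\sqrt2(2\sigma_s+\sigma_s+\cdots)\le6\sigma_s$. Hence

$$\mathbb E\,d_T(k,m)\le12\sum_{s\ge0}\min\{\sigma_s,\sqrt2\,c_{km}\}\le C\theta(c_{km}).$$

Independence, Jensen's inequality and (18) now give

$$\mathbb E\,d_T(h(i),h(j))\le C\theta(65c_{ij})\le65\,C\theta(c_{ij}).$$

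The expected cost of $(H,T,h)$ is thus at most the stated bound. □

To choose $H$ we use the $p$-median rounding theorem of Charikar et al. (2002). Suppose that the costs are metric and that $z\ge0$ satisfies $\sum_kz_{ik}=1$, $z_{ik}\le z_{kk}$ and $\sum_kz_{kk}=p$. Their theorem, with node weights $O_i+D_i$, gives a set $H$ of at most $p$ nodes such that

$$\sum_i(O_i+D_i)\Delta_i\le\frac{20}3\sum_i(O_i+D_i)a_i.\tag{19}$$

Enlarging $H$ to exactly $p$ nodes preserves (19).

**Theorem 1.** *There is an absolute constant $C$ such that, for every planar $\kappa$-gravity instance, every $3\le p\le n-1$ and every $\alpha\in[0,1]$,*

$$v_O\le v^*\le C\kappa^3\,v_O.$$

**Proof.** Apply (19) to an optimal point of the relaxation of THO. The right-hand side of (19) is at most $\frac{20}3v_O$. Use the resulting set $H$ in Proposition 8, and bound $\alpha\Phi$ by Proposition 7. □

### 5.3. Comparison with single-origin inequalities

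Write $x_i=(x_{ikm})_{k\ne m}$. A *single-origin inequality* is a valid inequality for $X$ that involves only $(x_i,y,z)$, for one node $i$. All of (1)–(5) are of this kind, as is every valid inequality in $y$ and $z$ alone.

Let $v_1$ be the bound given by all single-origin inequalities. A point satisfies them exactly when, for each $i$, the vector $(x_i,y,z)$ is a convex combination of projections of points of $X$. Averaging the $i$–$j$ paths in this combination gives a solution of (6) with $\sum_jW_{ij}f_{ijkm}\le x_{ikm}$. Hence

$$v_0\le v_M\le v_P\le v_1\le v^*.$$

**Theorem 2.**

*(a) For every square $p\ge4$ there is a planar $1$-gravity instance with $n=16p$ such that, for all $\alpha\in[0,1]$,*

$$v_O\ge\frac{\alpha\log p}C\,v_1.$$

*(b) Every instance with metric costs satisfies $v^*\le C\,v_0\log p$.*

**Proof.** (a) Let $p=q^2$, $L=4q$ and $N=\{0,\dots,4q-1\}^2$. Set $W_{ij}=1$ if $0<c_{ij}\le4$, and $W_{ij}=0$ otherwise. This is a planar $1$-gravity instance. Let $\overline W=\sum_{i,j}W_{ij}$. Distinct nodes are at distance at least 1, so $\Phi\ge\theta(1)\overline W\ge\frac12\overline W\log p$. By Proposition 7, it suffices to prove $v_1\le50\overline W$.

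Place a hub at $4g$ for each $g\in\{0,\dots,q-1\}^2$, and refer to this hub as $g$. Allocate node $i$ to $(\lfloor i_1/4\rfloor,\lfloor i_2/4\rfloor)$. This defines $\bar z$, and every allocation distance is below 5.

Any labelling of the hubs by *west* and *south* defines a small tree rooted at $(0,0)$. A non-root hub on a coordinate axis is linked to the preceding hub on that axis. A hub off the axes is linked to the neighbour named by its label. Consider the average of the trees of a labelling and of the opposite labelling. It equals 1 on the edges of the axes and $1/2$ on all other grid edges. This vector $\bar y$ does not depend on the labelling.

Fix an origin $i$, allocated to $(a,b)$. All its destinations are allocated to hubs in $U=[a-1,a+1]\times[b-1,b+1]$. Give the label *south* to those of

$$(a-2,b),\quad(a-2,b+1),\quad(a,b-2),\quad(a+1,b-2)$$

that are hubs, and the label *west* to all other hubs.

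In the resulting tree, the path to the root from a hub of $U$ runs west to column $(a-2)^+$ and then south to row $(b-1)^+$. For the opposite labelling, it runs south to row $(b-2)^+$ and then west to column $(a-1)^+$. In both trees, all hubs of $U$ reach a common hub within five links. Each link has length 4, so every demand of $i$ travels at most 40 in the small tree.

Let $\bar x_i$ be the average of the flows of origin $i$ in these two trees. For every $i$, the vector $(\bar x_i,\bar y,\bar z)$ is the midpoint of the projections of two points of $X$. So $(\bar x,\bar y,\bar z)$ satisfies all single-origin inequalities. Its cost is at most $(5+40\alpha+5)\overline W\le50\overline W$.

(b) Take an optimal point of the relaxation of THP. Multiply (4) by $c_{im}$, sum over $m$, and apply the triangle inequality on both sides:

$$\sum_{k\ne m}c_{km}x_{ikm}\ge\sum_{k\ne m}(c_{im}-c_{ik})x_{ikm}\ge\sum_jW_{ij}(c_{ij}-a_i-a_j).$$

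Summing over $i$ gives $\alpha\sum_{i,j}W_{ij}c_{ij}\le v_0$.

Choose $H$ by (19) and allocate each node to a nearest hub. The metric on $H$ has a random dominating tree metric with expected stretch $O(\log p)$ for every pair (Fakcharoenphol et al., 2004). The Steiner nodes can be removed at the loss of a constant factor (Gupta, 2001). Shortening each edge to its cost then yields a random tree $T$ on $H$ with $\mathbb E\,d_T(k,m)\le Cc_{km}\log p$. Therefore

$$v^*\le\sum_i(O_i+D_i)\Delta_i+C\alpha\log p\sum_{i,j}W_{ij}(\Delta_i+c_{ij}+\Delta_j)\le Cv_0\log p.\qquad□$$

Thus, for fixed $\alpha>0$ and $p$ ranging over squares, each of $v_0$, $v_M$, $v_P$ and $v_1$ has worst-case gap $\Theta(\log p)$ on planar $1$-gravity instances, whereas the gap of $v_O$ is bounded.

## 6. Conclusions and further research

The orientation inequalities keep the number of variables cubic, are separated by inspection, and dominate both the mixed-cut inequalities and the path formulation on every instance. On planar gravity instances with bounded $\kappa$ and fixed $\alpha>0$, they reduce the worst-case gap from logarithmic to constant. No further generalization of the mixed-cut inequalities within the variables $(x_i,y,z)$ of one origin can achieve this.

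These results are theoretical. The constant in Theorem 1 is large and has not been optimized, and we do not claim a constant gap for arbitrary demands or metrics. Natural next steps are a computational study on the AP and CAB data sets and the determination of the worst-case gap of THO for general metric costs.
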